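# Pilot Experimentation at the Minimax Rate for Any Number of Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pilot experimentation, the safe exploration problem that Åslund and Lomuscio posed for cellular Markov decision processes. Here $n$ cells, each with $S$ states and $A$ actions, share one unknown transition function, and a regulation limits the side-effects they may suffer. The known regret bound is $\tilde O(DS^n\sqrt{A^nT})$ for large $T$, where $D$ is the diameter. We give a safe algorithm whose regret at every $T$ is $\tilde O(\sqrt{HSA\min\{n,S\}\,T})$ plus an explicit overhead, where $H$ is a bias span that need not be known. The reward may couple the cells arbitrarily. We require that the regulation permits small pilot teams and has no zero probability threshold, and that the model still communicates once harmful actions are removed. We also prove a lower bound that matches the leading term up to logarithms for every $n$. Thus the minimax regret grows like $\sqrt n$ until there are as many cells as intracellular states, and then saturates.

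## 1 Introduction

A reinforcement learning (RL) agent that treats patients or recommends content acts on many similar individuals at once, and its experiments can harm them. Åslund and Lomuscio model this as a cellular Markov decision process (MDP). Their algorithm PE-UCRL is stated to respect a temporal-logic regulation throughout learning (their Theorem 1) and to have regret $\tilde O(D|\mathbf S|\sqrt{|\mathbf A|T})$ (their Theorem 2).

That bound has three limitations. (i) The joint spaces $\mathbf S$ and $\mathbf A$ are exponential in the number of cells, and $D$ can be too. (ii) It holds only for large $T$, because the price of safety is not quantified. (iii) The reward must be monotone in per-cell scores.

Our contributions are as follows.

1. We introduce PE-COHORT, which tests actions on pilots, then on cohorts of doubling size, and then on everyone. We prove that it is safe (Theorem 1).
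2. We prove a finite-time regret bound with leading term $\tilde O(\sqrt{HSA\min\{n,S\}T})$ for every known reward function (Theorem 2).
3. We prove that this term is optimal up to logarithms in all five parameters (Theorem 3).
4. We show that limiting the risk per step to $\varepsilon$ costs regret $\Omega(\log(n)/\varepsilon)$ (Theorem 4). Our overhead has this dependence up to logarithms.

Our hypotheses are not identical to those of Åslund and Lomuscio, and Section 5 lists the differences. Sections 2 and 3 set up the problem, Section 4 gives the algorithm, and Sections 5 and 6 give upper and lower bounds. The appendices contain all proofs.

**Related work.** For unstructured average-reward MDPs the minimax regret is known (Jaksch, Ortner, and Auer 2010; Zhang and Ji 2019; Boone and Zhang 2024; Zamir, Zurek, and Chen 2026). Algorithms for factored MDPs avoid the exponential dependence on $n$, but they treat the factors as unrelated (Xu and Tewari 2020; Tian, Qian, and Sra 2020; Chen et al. 2021; Talebi, Jonsson, and Maillard 2021). On cellular MDPs the leading terms are as follows, up to logarithms.

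| Source | Leading term | Regulated |
|---|---|---|
| Åslund and Lomuscio | $DS^n\sqrt{A^nT}$ | yes |
| Zamir, Zurek, and Chen | $\sqrt{H(SA)^nT}$ | no |
| Xu and Tewari | $nDS\sqrt{AT}$ | no |
| Chen et al. (episodes of length $H$) | $n\sqrt{HSAT}$ | no |
| Theorems 2 and 3 | $\sqrt{HSA\min\{n,S\}T}$ | yes |

Tuynman and Ortner (2022) pool data across agents that have separate rewards. Wu et al. (2026) study the sample complexity of weakly coupled MDPs, and arXiv:2612.09261 studies strict feasibility in factored constrained MDPs. Li, Mao, and Bojinov (2023) study risk-limited ramp-up of a single treatment.

We borrow several tools. The form of our bonus is due to Zhang, Ji, and Du (2021), and span truncation to Fruit et al. (2018). The horizon-dependent truncation level and the outline of the variance analysis follow Zamir, Zurek, and Chen (2026). Turning a divergence bound into a variance bound is as in Talebi and Maillard (2018). The first-order expansion of a product kernel is as in Tian, Qian, and Sra (2020) and Chen et al. (2021). Our navigation routine adapts Tarbouriech et al. (2021). The lower bound uses slow transitions (Jaksch, Ortner, and Auer 2010), potential shaping (Ng, Harada, and Russell 1999), and soft covering by random codes (Wyner 1975).

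## 2 Preliminaries

In this section, we recall average-reward MDPs, three concentration inequalities, and the logic used for regulations.

For a state–action pair $\mathbf z=(\mathbf s,\mathbf a)$, let $P_{\mathbf z}$ be the law of the next state and $R_{\mathbf z}=R(\mathbf s,\mathbf a,\cdot)\in[0,1]$ the reward. We write $P_{\mathbf z}f$ and $\sigma_{\mathbf z}(f)$ for the mean and standard deviation of $f$, and $\mathrm{sp}(f)=\max f-\min f$. The optimality equation is
$$g+h(\mathbf s)=\max_{\mathbf a}P_{\mathbf z}(R_{\mathbf z}+h).\tag{1}$$
If $(g,h)$ solves it, the best expected reward over $T$ steps is within $\mathrm{sp}(h)$ of $Tg$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors in the parameters.

We use the following standard facts.

- **Types** (Cover and Thomas 2006, Theorem 11.2.1). The empirical law $\hat p$ of $N$ samples from a law $p$ on $S$ points satisfies $\mathbb P[N\,\mathrm{KL}(\hat p\|p)> x]\le(N+1)^Se^{-x}$.
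- **Bernstein.** With probability $\ge1-2e^{-x}$, the mean of $N$ i.i.d. variables with span $b$ and variance $\sigma^2$ is within $\sigma\sqrt{2x/N}+bx/N$ of its expectation.
- **Freedman** (1975). Let $\lambda>0$ and let $X_t\le1/\lambda$ be martingale differences. With probability $\ge1-e^{-x}$, all partial sums satisfy $\sum X_t\le\lambda\sum\mathbb E[X_t^2\mid\text{past}]+x/\lambda$.

Regulations are formulas of PE-PCTL, the logic of Åslund and Lomuscio. An atom $\text{№}_c\ge j$ says that at least $j$ cells of class $c$ are unsafe. Formulas are built with $\neg$, $\wedge$, the next-step operator $\bigcirc$, and the quantifier $[\phi]_{\le q'}$. The last says that, under the given policy, a path from the current state satisfies $\phi$ with probability at most $q'$. In a regulation, each $\bigcirc$ lies under a quantifier.

## 3 Pilot Experimentation Problem

In this section, we state the model and the agent's prior knowledge.

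**MDP model.**

**Definition 1 (Cellular MDP).** Cell $i\in[n]$ has states $\mathbf S_i$ and actions $\mathbf A_\#$. Put $\mathbf S_\#=\bigcup_i\mathbf S_i$, $S=|\mathbf S_\#|$, $A=|\mathbf A_\#|$, and
$$d:=\min\{n,S\}.$$
Each intracellular pair $u=(x,a)$ has a successor law $p_u$, which is supported on $\mathbf S_i$ if $x\in\mathbf S_i$. The joint spaces are $\mathbf S=\prod_i\mathbf S_i$ and $\mathbf A=\mathbf A_\#^n$, and $P_{\mathbf z}=\bigotimes_ip_{z_i}$ with $z_i=(s_i,a_i)$. A set $\mathbf U\subset\mathbf S_\#$ of states is unsafe. At each step, regulators either label a cell's state correctly or stay silent about it.

We take any two sets $\mathbf S_i$ to be equal or disjoint, as they must be in a communicating model. Cells with the same set have the same *type*, and $K\le S$ is the number of types.

**Definition 2 (Pruned Models).** A pair $u$ at a safe state has *risk* $p_u(\mathbf U)$, and it is *harmless* if its risk is zero. Let $\mathbf E^\star$ consist of the harmless pairs and all pairs at unsafe states. For $\mathbf E\supseteq\mathbf E^\star$, the model $CM_{\mathbf E}$ lets cells use only pairs in $\mathbf E$, and it pays zero whenever the current state has an unsafe cell.

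We assume throughout that each safe state has a harmless action.

**Partial prior knowledge.** The agent knows the spaces, the initial state $\mathbf s^{\rm init}$, the reward $R$, and a regulation $\Phi$. It also knows a cell-by-cell policy $\boldsymbol\pi^{\rm init}$ that never visits $\mathbf U$ from $\mathbf s^{\rm init}$. It does not know $p$, $\mathbf U$, or the reporting probabilities.

**Definition 3 (Explorable Regulation).** The regulation $\Phi$ is explorable if none of its thresholds is zero and there is a known list of *teams*, each of one or two cells, such that:

- every type has a cell in some team;
- every policy that agrees with $\boldsymbol\pi^{\rm init}$ outside a single team satisfies $\Phi$ at $\mathbf s^{\rm init}$.

Let $\tau\ge1$ bound the nesting depth of $\bigcirc$ in $\Phi$. Let $q$ be the minimum of $1/2$ and of $\min\{q',1-q'\}$ over the thresholds $q'<1$. The *risk budget* is $\varepsilon:=q/(2\tau)$.

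For example, if all cells have one type, one volunteer forms a sufficient team for the rule that anyone else is harmed within $\tau$ steps with probability at most $q$.

**Safe exploration.** The agent must maximise reward while acting, at each time $t$, according to a deterministic policy $\boldsymbol\pi^t$ that satisfies $\Phi$ at $\mathbf s^{\rm init}$.

## 4 Shielded RL Algorithm

In this section, we describe two subroutines and then combine them.

**Cellular UCB.** This routine runs for $T$ steps with confidence $\delta$. Put
$$L=\log(16nSAT/\delta),\qquad B=\max\{1,\;L^{-1}\sqrt{T/(S^3Ad)}\}.$$
Let $N_u$ count the executions of $u$ in all cells, and let $\hat p_u$ be the empirical law (any law on the same type if $N_u=0$). Let $\hat P_{\mathbf z}=\bigotimes_i\hat p_{z_i}$, with standard deviation $\hat\sigma_{\mathbf z}$. For $v:\mathbf S\to[0,B]$, define
$$w_{\mathbf z}=\min\Big\{1,\sum_{i}1/N_{z_i}\Big\},$$
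$$Q_{\mathbf z}(v)=\hat P_{\mathbf z}(R_{\mathbf z}+v)+\max\big\{6\sqrt{dLw_{\mathbf z}}\;\hat\sigma_{\mathbf z}(R_{\mathbf z}+v),\;72BSdLw_{\mathbf z}\big\}.$$

To plan, the routine tries $\tilde g=1,1-1/T,\dots,0$ in turn.

1. Set $v\equiv B$.
2. While some $\mathbf s$ has $\tilde g+v(\mathbf s)>\max_{\mathbf a}Q_{\mathbf z}(v)+1/T$, set $v(\mathbf s)\leftarrow\max_{\mathbf a}Q_{\mathbf z}(v)-\tilde g$.
3. If a value becomes negative, move to the next $\tilde g$. If the loop ends first, accept $(\tilde g,v)$.

The value $\tilde g=0$ is accepted at once. Each update lowers a value by more than $1/T$, so planning takes time polynomial in $n$, $|\mathbf S|$, $|\mathbf A|$, and $T$. The routine acts greedily with respect to $Q(v)$. It refreshes its estimates and replans whenever some count has doubled, or left zero, since the last plan.

**Navigator.** This routine steers a cell or team, with $S'$ states and at most $A'$ actions, to successive targets. It uses only the data from its own trips. For a pair with $N$ samples it keeps the $\ell_1$ ball around the empirical law with radius
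$$\mathrm{rad}(N)=\sqrt{\tfrac2N\big(S'\log(N+1)+\log(2S'A'N^2/\delta')\big)},\qquad\mathrm{rad}(0)=2,$$
where $\delta'=\delta/(24n^2)$. It replans at the start of each trip and whenever a count doubles or leaves zero. To do so, it iterates $v(y)\leftarrow1+\min_{a,\tilde p}\tilde pv$ from $v\equiv0$, with $\tilde p$ in the ball of $(y,a)$ and $v$ fixed to zero at the target. It stops at the first iterate that the next would raise by at most $1/2$ everywhere, and acts greedily.

**PE-COHORT.** The operation PRUNE returns all pairs except those at safe states that have been seen to lead to $\mathbf U$. Its output always contains $\mathbf E^\star$. Let $J=\lceil2K\log(SA/\delta)/\varepsilon\rceil$.

> **Algorithm 1: PE-COHORT.** Cells that are neither piloting nor enrolled follow $\boldsymbol\pi^{\rm init}$.
>
> **Phase I (pilots).**
> (a) The teams take turns until every state in $\mathbf S_\#$ is labelled. In a turn, the team's navigator visits each of the team's joint states, acts once there, and returns to the team's initial state.
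> (b) For each type in turn, one team member uses a new navigator to execute every pair at a safe state of that type $J$ times. It then returns to its initial state.
>
> **Phase II (cohorts).** For $k=1,\dots,\lceil\log_2n\rceil$, set $\mathbf E\leftarrow$ PRUNE and enrol the first $2^k$ cells of each type (all of them, if there are fewer). Enrolled cells use only $\mathbf E$. In parallel, each uses a new navigator to execute $J$ times every pair of $\mathbf E$ at a safe state of its type. The round ends when all have finished.
>
> **Phase III (deployment).** All cells are enrolled. For $k=1,2,\dots$, set $\mathbf E\leftarrow$ PRUNE and run Cellular UCB on $CM_{\mathbf E}$ for $2^k$ steps, with fresh data and confidence $\delta/2^{k+1}$.

## 5 Safety and Convergence Analyses

In this section, we first show that PE-COHORT obeys the regulation and then bound its regret.

**Safety.** The guarantee covers both the announced policies and the trajectory that is followed. No model checker is needed.

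**Theorem 1 (Safety).** *Let $\Phi$ be explorable. With probability $\ge1-\delta$, the following hold at all times $t$.*

1. *PE-COHORT acts according to a deterministic policy $\boldsymbol\pi^t$ that satisfies $\Phi$ at $\mathbf s^{\rm init}$.*
2. *In Phase I, no cell outside the active team is unsafe.*
3. *After Phase I, the conditional probability that some safe cell becomes unsafe in the next step is at most $\varepsilon$. Moreover, $\boldsymbol\pi^t$ satisfies $\Phi$ at the current state whenever that state has no unsafe cell.*

The proof is in Appendix A.

**Convergence.** We compare with the best behaviour that causes no harm.

**Definition 4 (Regret).** $\mathrm{Regret}(T)$ is the best expected reward over $T$ steps from $\mathbf s^{\rm init}$ in $CM_{\mathbf E^\star}$, minus the reward $\sum_{t<T}r^t$ that the agent collects.

**Definition 5 (Communication and Reporting).** We assume that there are $D_\#\ge1$ and $\rho>0$, both unknown to the agent, such that:

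- (a) each cell and each team can be steered between any two of its states in expected time at most $D_\#$;
- (b) each cell can be steered from any of its states to any of its safe states in expected time at most $D_\#$, using only $\mathbf E^\star$;
- (c) for each $x\in\mathbf S_\#$, some team has a joint state at which $x$ is labelled with probability at least $\rho$, whatever the past and the other cells.

**Definition 6 (Span).** $H\ge1$ is any number such that, for every $\mathbf E\supseteq\mathbf E^\star$, Equation (1) for $CM_{\mathbf E}$ has a solution with $\mathrm{sp}(h)\le H$.

When no state is unsafe, this is a bound on the usual optimal bias span. In general, let $D^-\ge1$ bound the expected time needed in $CM_{\mathbf E^\star}$ to travel from any joint state to any joint state without unsafe cells.

**Proposition 1.** *One may take $H=D^-$. If any two laws $p_u,p_{u'}$ of the same type are within total variation $1-\beta$, one may also take $H=1+(1+\log n)/\beta$.*

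The hypotheses compare with those of Åslund and Lomuscio as follows.

- We drop monotonicity of the reward.
- Condition (a) follows from their assumption $D<\infty$. Condition (c) is their complete reporting, restricted to the teams.
- Definition 3 is an explicit replacement for their explorable fragment. We also assume that cells can be controlled separately, as their shield does when it swaps policies cell by cell.
- Condition (b) and the finiteness of $H$ concern the pruned model, and they are additional. An agent that will not deliberately harm a non-pilot cell needs some condition of this kind. If a coin toss sends that cell to one of two safe regions of different value, and the only way back is unsafe, then regret is linear with probability $1/2$.
- The exclusion of zero thresholds is also additional. Theorem 4 shows that zero risk forces linear regret.

**Intermediary result 1.** The first two phases are short. For a team $\mathbf I$, let $\mathbf S_{\mathbf I}=\prod_{i\in\mathbf I}\mathbf S_i$.

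**Lemma 1 (Overhead).** *Under Definition 5, with probability $\ge1-\delta/2$, Phases I and II last $\tilde O(oh)$ steps, where*
$$oh=\frac{KD_\#SA}{\varepsilon}+D_\#^2S^2A+\sum_{\text{teams }\mathbf I}\Big(\frac{D_\#|\mathbf S_{\mathbf I}|}{\rho}+D_\#^2|\mathbf S_{\mathbf I}|^2A^{|\mathbf I|}\Big).$$

If the teams are one single cell per type, then $oh\lesssim KD_\#SA/\varepsilon+D_\#S/\rho+D_\#^2S^2A$, which does not involve $n$.

**Intermediary result 2.** Each epoch of Phase III has the optimal rate.

**Lemma 2 (Unregulated Regret).** *Consider a cellular MDP with any known restriction on the available actions, in which (1) has a solution $(g,h)$ with $\mathrm{sp}(h)\le H$ and $H\ge1$. From any initial state, with probability $\ge1-\delta$, Cellular UCB satisfies, for all $T'\le T$,*
$$\sum_{t<T'}(g-r^t)\lesssim L\sqrt{HSAdT}+H^2S^3AdL^2.$$

Together, these give the main theorem.

**Theorem 2 (Convergence).** *Assume Definitions 3, 5, and 6. With probability $\ge1-\delta$, for all $T\ge1$, PE-COHORT satisfies*
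$$\mathrm{Regret}(T)\in\tilde O\Big(\sqrt{HSA\min\{n,S\}\,T}+H^2S^3A\min\{n,S\}+oh\Big).$$

The proofs are in Appendix B. As an illustration, take one type, one pilot, constant $\beta$ in Proposition 1, and transition probabilities at most $1/2$. Then $D\ge2^n$, so the earlier bound is at least $(2S\sqrt A)^n\sqrt T$. Ours is $\tilde O(S\sqrt{AT}+S^4A+oh)$, where $n$ appears only in logarithms.

## 6 Hard Environments and Lower Bounds

In this section, we show that the leading term cannot be improved and that caution has an unavoidable cost. The proofs are in Appendix C.

**Coded variant.** One cell draws outcomes from unknown distributions, and the other cells jointly hold a bet on the outcome. Only bets near a codeword pay. The best action favours a codeword, while every other action favours a random word. Telling the two apart is about as hard as learning the whole distribution.

**Theorem 3 (Optimality).** *There are absolute constants $c,c_0>0$ with the following property. Let $n\ge1$ and $S,A,H\ge c_0$, and let $T$ be sufficiently large in terms of these. Every algorithm has*
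$$\mathbb E[\mathrm{Regret}(T)]\ge c\sqrt{HSA\min\{n,S\}\,T}$$
*on some communicating cellular MDP with $n$ cells, at most $S$ intracellular states, $A$ intracellular actions, no unsafe states, and span at most $H$.*

**Treatment variant.** Each cell has one safe state and one unsafe state, which it leaves after one step. All states are reported, and cell 1 is the pilot. At the safe state, *rest* is harmless, *treat* has unknown risk $p$, and a third action has risk one. The reward is the fraction of cells that are safe and treated.

Call an algorithm *$\varepsilon$-cautious* if, for every $p$, with probability $\ge3/4$, the conditional probability of harming a non-pilot cell in the next step never exceeds $\varepsilon$. By Theorem 1, PE-COHORT with $\delta\le1/4$ is $\varepsilon$-cautious, and here $oh\lesssim1/\varepsilon$.

**Theorem 4 (Price of Caution).** *Let $n\ge36$ and $0<\varepsilon\le1/36$. At $p=0$, every $\varepsilon$-cautious algorithm has expected regret $\Omega(\min\{T,\log(n)/\varepsilon\})$. In particular, every $0$-cautious algorithm has linear regret.*

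## 7 Conclusions

Under the stated hypotheses, the minimax regret of pilot experimentation is $\tilde\Theta(\sqrt{HSA\min\{n,S\}T})$ for large $T$, and the regulation enters only through an additive term. Three questions remain open. We do not claim that the additive terms are optimal in $H$, $S$, $A$, or $D_\#$. The rewards in Theorem 3 are not monotone, so a better rate may hold for monotone rewards. Finally, as in PE-UCRL, planning works on the joint state space, and structured rewards may allow it to be faster.

## References

Åslund, C. H.; and Lomuscio, A. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript.

arXiv:2612.09261. 2026. A Minimax Theory for Strictly Feasible Reinforcement Learning in Factored CMDPs.

Boone, V.; and Zhang, Z. 2024. Achieving Tractable Minimax Optimal Regret in Average Reward MDPs. In *NeurIPS*.

Chen, X.; Hu, J.; Li, L.; and Wang, L. 2021. Efficient Reinforcement Learning in Factored MDPs with Application to Constrained RL. In *ICLR*.

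Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

Freedman, D. A. 1975. On Tail Probabilities for Martingales. *Ann. Probab.*, 3.

Fruit, R.; Pirotta, M.; Lazaric, A.; and Ortner, R. 2018. Efficient Bias-Span-Constrained Exploration-Exploitation in Reinforcement Learning. In *ICML*.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11.

Li, Y.; Mao, J.; and Bojinov, I. 2023. Balancing Risk and Reward: An Automated Phased Release Strategy. arXiv:2305.09626.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy Invariance under Reward Transformations. In *ICML*.

Talebi, M. S.; Jonsson, A.; and Maillard, O.-A. 2021. Improved Exploration in Factored Average-Reward MDPs. In *AISTATS*.

Talebi, M. S.; and Maillard, O.-A. 2018. Variance-Aware Regret Bounds for Undiscounted Reinforcement Learning in MDPs. In *ALT*.

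Tarbouriech, J.; Pirotta, M.; Valko, M.; and Lazaric, A. 2021. A Provably Efficient Sample Collection Strategy for Reinforcement Learning. In *NeurIPS*.

Tian, Y.; Qian, J.; and Sra, S. 2020. Towards Minimax Optimal Reinforcement Learning in Factored Markov Decision Processes. In *NeurIPS*.

Tuynman, A.; and Ortner, R. 2022. Transfer in Reinforcement Learning via Regret Bounds for Learning Agents. arXiv:2202.01182.

Wu, T.; Zurek, M.; Wang, W.; and Xie, Q. 2026. Lyapunov-Based Sample Complexity Analysis for Weakly-Coupled MDPs. arXiv:2606.14095.

Wyner, A. D. 1975. The Common Information of Two Dependent Random Variables. *IEEE Trans. Inf. Theory*, 21.

Xu, Z.; and Tewari, A. 2020. Reinforcement Learning in Factored MDPs: Oracle-Efficient Algorithms and Tighter Regret Bounds for the Non-Episodic Setting. In *NeurIPS*.

Zamir, G.; Zurek, M.; and Chen, Y. 2026. Optimal Variance-Dependent Regret Bounds for Infinite-Horizon MDPs. arXiv:2603.23926.

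Zhang, Z.; and Ji, X. 2019. Regret Minimization for Reinforcement Learning by Evaluating the Optimal Bias Function. In *NeurIPS*.

Zhang, Z.; Ji, X.; and Du, S. S. 2021. Is Reinforcement Learning More Difficult Than Bandits? In *COLT*.

## Appendix A: Proof of Safety

**Lemma 3.** *Let $\mathbf W$ be a set of joint states without unsafe cells. If a policy leaves $\mathbf W$ in one step with probability at most $\varepsilon$ from each state of $\mathbf W$, then it satisfies $\Phi$ throughout $\mathbf W$.*

*Proof.* Let $\iota(\phi)\in\{0,1\}$ be the truth value of a subformula $\phi$ on a one-state chain with no unsafe cell. We claim that if $\phi$ has $\bigcirc$-depth $k$, it has value $\iota(\phi)$ on every sequence whose first $k+1$ states lie in $\mathbf W$.

The induction is immediate for atoms, $\neg$, $\wedge$, and $\bigcirc$. Consider $[\phi]_{\le q'}$ at a state of $\mathbf W$. The random path stays in $\mathbf W$ for $\tau$ steps with probability at least $1-\tau\varepsilon=1-q/2$. So the probability of $\phi$ is within $q/2$ of $\iota(\phi)$. Either $q'=1$ or $q\le q'\le1-q$, and in both cases the comparison with $q'$ is unaffected. This proves the claim.

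The claim also applies to $\boldsymbol\pi^{\rm init}$ and its reachable set. That policy satisfies $\Phi$ by Definition 3, so $\iota(\Phi)=1$. ∎

*Proof of Theorem 1.* In Phase I, let $\boldsymbol\pi^t$ give the active cells their current actions at every state and follow $\boldsymbol\pi^{\rm init}$ elsewhere. It satisfies $\Phi$ by Definition 3. Pilots end their turns in their initial states, so inactive cells stay in states reachable under $\boldsymbol\pi^{\rm init}$. These states are safe.

Put $L_0=\log(SA/\delta)$. A pair of risk $\varrho>0$ causes no harm in its first $\lceil L_0/\varrho\rceil$ executions with probability at most $e^{-L_0}$. Hence, with probability $\ge1-\delta$, every pair that has been executed $N$ times without harm has risk at most $L_0/N$. We work on this event.

Consider a type with $n'$ cells. At the start of round $k$, each of its pairs in $\mathbf E$ at a safe state has been executed at least $J\min\{2^{k-1},n'\}$ times, always without harm. The total risk over its enrolled safe cells is therefore at most
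$$\frac{\min\{2^k,n'\}\,L_0}{J\min\{2^{k-1},n'\}}\le\frac{2L_0}J\le\frac\varepsilon K.$$
In Phase III each such pair has been executed at least $Jn'$ times, so the same bound holds. Summing over types bounds the risk per step by $\varepsilon$, for every choice of pairs in $\mathbf E$.

Now let $\boldsymbol\pi^t$ be any deterministic policy that prescribes the current action, uses $\mathbf E$ in enrolled cells, and uses $\boldsymbol\pi^{\rm init}$ in the others. Let $\mathbf W$ contain the states in which enrolled cells are safe and each other cell is in a state reachable under $\boldsymbol\pi^{\rm init}$. This set contains $\mathbf s^{\rm init}$, and it contains the current state if no cell is unsafe. Lemma 3 finishes the proof. ∎

## Appendix B: Proof of Convergence

### B.1 Proof of Proposition 1

Let $V_\gamma$ be the optimal $\gamma$-discounted value in $CM_{\mathbf E}$. It suffices to bound $\mathrm{sp}(V_\gamma)$ uniformly. Indeed, any limit point of $((1-\gamma)\min V_\gamma,\,V_\gamma-\min V_\gamma)$ as $\gamma\uparrow1$ solves (1).

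States with an unsafe cell pay zero, so $V_\gamma$ attains its maximum at a state without one. Travelling there in a time $\theta$ with $\mathbb E\theta\le D^-$ gives $V_\gamma(\mathbf s)\ge\mathbb E[\gamma^\theta]\max V_\gamma\ge\max V_\gamma-D^-$.

For the second claim, run an optimal policy from one state and a copy of the system from another. Where corresponding cells agree, the copy takes the same action and transition. Elsewhere it takes any available action, and the two transitions are maximally coupled, independently across cells. All cells merge within expected time $\sum_{t\ge0}\min\{1,n(1-\beta)^t\}\le1+(1+\log n)/\beta$, and the rewards agree afterwards. ∎

### B.2 Proof of Lemma 1

We first show that, with probability $\ge1-2\delta'$, a navigator completes its first $G$ trips in
$$\tilde O(D_\#G+D_\#^2S'^2A')\tag{2}$$
steps. Each of its targets is reachable from every state in expected time at most $D_\#$, by Definition 5 and because $\mathbf E\supseteq\mathbf E^\star$.

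By the types bound and Pinsker's inequality, all balls contain the true laws with probability $\ge1-\delta'$. The iterates then increase and stay below the true optimal hitting times. So the iteration stops, with $0\le v\le D_\#$. At a non-target state $y$, the greedy action has $1+\tilde pv\le v(y)+1/2$ for some $\tilde p$ in its ball. Its true law $p$ therefore satisfies
$$\tfrac12\le v(y)-pv+2D_\#\,\mathrm{rad}.$$

Sum this over the first $t$ steps of the $G$ trips, and let $y'$ denote the next state.

- The terms $v(y)-v(y')$ telescope between plans and contribute $D_\#(G+\tilde O(S'A'))$.
- The terms $v(y')-pv$ contribute $\tilde O(D_\#\sqrt t)$ for all $t$ with probability $\ge1-\delta'$, by Azuma's inequality and a union bound.
- The counts used are at least half the current counts, so the radii sum to $\tilde O(S'A'+S'\sqrt{A't})$ by Cauchy–Schwarz.

Thus $t\le\tilde O(D_\#G+D_\#S'A'+D_\#S'\sqrt{A't})$, which gives (2).

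There are at most $3n^2$ navigators, so all satisfy (2) with probability $\ge1-\delta/4$. By condition (c), $\lceil\log(4S/\delta)/\rho\rceil$ turns per team label every state with probability $\ge1-\delta/4$. Phase I(a) therefore costs the sum over teams in $oh$.

A cell with $S'$ states makes at most $S'AJ+1$ trips in Phase I(b) or in one round of Phase II. The values $S'$ sum to $S$ over the types, and enrolled cells work in parallel. So Phase I(b) and each of the $\lceil\log_2n\rceil$ rounds take $\tilde O(D_\#SAJ+D_\#^2S^2A)$ steps. ∎

### B.3 Proof of Lemma 2

If $B<H$, then $T<H^2S^3AdL^2$ and the claim is trivial. So assume $0\le h\le H\le B$. Generate the transitions from an i.i.d. list of successors for each intracellular pair. At most $nT$ entries of each list are used.

**Step 1: a bound for all functions.** By the types bound, with probability $\ge1-\delta/16$ we have $\mathrm{KL}(\hat p_u\|p_u)\le2SL/N_u$ for all pairs and all counts. Fix $\mathbf z$ and drop it from the notation. Relative entropy is additive over products, including products with repeated factors. It also dominates the squared Hellinger distance, which is at most 2. Hence
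$$\|\sqrt{\hat P}-\sqrt P\|_2^2\le2SLw.$$

Let $\mathrm{sp}(f)\le b$ and centre $f$ so that $Pf=0$. The identity $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$ and Cauchy–Schwarz give
$$|(\hat P-P)f|\le3\sqrt{SLw}\,\sigma(f)+2bSLw.\tag{3}$$
Also $\hat\sigma(f)\le\|\sqrt{\hat P}f\|_2\le\sigma(f)+b\|\sqrt{\hat P}-\sqrt P\|_2$. By symmetry,
$$|\hat\sigma(f)-\sigma(f)|\le\tfrac32b\sqrt{SLw}.\tag{4}$$

**Step 2: a sharper bound for $F=R_{\mathbf z}+h$.** Note that $0\le F\le2H$. We claim that, outside a further event of probability $\delta/8$, for all $\mathbf z$ and all counts,
$$|(\hat P-P)F|\le3\sqrt{dLw}\,\sigma(F)+6HSdLw.\tag{5}$$
This follows from (3) if $n\ge S$, and it is trivial if $w=1$. So let $d=n$ and $w<1$.

Write $p_i=p_{z_i}$, $N_i=N_{z_i}$, and $\Delta_i=\hat p_i-p_i$. Then
$$\hat P-P=\sum_i\hat p_1\otimes\dots\otimes\hat p_{i-1}\otimes\Delta_i\otimes p_{i+1}\otimes\dots\otimes p_n.$$
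Replacing each $\hat p_j$ on the right by $p_j$ changes the integral of $F$ by at most
$$2H\sum_{j<i}\|\Delta_j\|_1\|\Delta_i\|_1\le Hn\sum_i\|\Delta_i\|_1^2\le4HnSLw,$$
where the last step is Pinsker's inequality.

What remains is $\sum_i\Delta_iF_i$, where $F_i$ is $F$ integrated under $P$ over all coordinates except $i$. The functions $F_i$ do not depend on the data. Apply Bernstein's inequality with $x=nL$ to each of the at most $(SA)^n\cdot n\cdot nT$ choices of $(\mathbf z,i,N_i)$. With probability $\ge1-\delta/8$, all satisfy
$$|\Delta_iF_i|\le\sigma(F_i)\sqrt{2nL/N_i}+2HnL/N_i.$$
The centred $F_i$ are projections of $F-PF$ onto mutually orthogonal subspaces of $L^2(P)$. So $\sum_i\sigma^2(F_i)\le\sigma^2(F)$, and Cauchy–Schwarz gives (5).

**Step 3: optimism.** By (4) and (5),
$$(P-\hat P)F\le3\sqrt{dLw}\,\hat\sigma(F)+15HSdLw.$$
The right side is at most the bonus, so $Q_{\mathbf z}(h)\ge P_{\mathbf z}(R_{\mathbf z}+h)$.

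Next, the Lipschitz function $Q_{\mathbf z}$ is nondecreasing on $[0,B]^{\mathbf S}$. Where the second term of the maximum is active, its derivative in $v(\mathbf s')$ is $\hat P(\mathbf s')$ almost everywhere. Where the first term is larger, $\hat\sigma>12B\sqrt{dLw}$, and the derivative is at least $\hat P(\mathbf s')(1-6\sqrt{dLw}\cdot2B/\hat\sigma)\ge0$.

It follows that, when $\tilde g\le g$, the planner's updates preserve $v\ge h\ge0$. The accepted value is thus at least $g-1/T$.

Let a subscript $t$ refer to the plan in force and the pair played at time $t$. Put $e_t=|Q_t(v_t)-P_t(R_t+v_t)|+2/T$. Then
$$g+v_t(\mathbf s^t)\le P_t(R_t+v_t)+e_t.\tag{6}$$
Let $f_t=v_t-h+B\in[0,2B]$. Equation (1) gives $g+h(\mathbf s^t)\ge P_t(R_t+h)$. Therefore
$$f_t(\mathbf s^t)-P_tf_t\le e_t,\qquad P_th-h(\mathbf s^t)\le1.\tag{7}$$
Write $R_t+v_t=(R_t+h)+f_t-B$. Apply (5) to the first part, (3) to the second, and (4) to the bonus. This gives
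$$e_t\lesssim\sqrt{dLw_t}\,(1+\sigma_t(h))+\sqrt{SLw_t}\,\sigma_t(f_t)+BSdLw_t+1/T.\tag{8}$$

**Step 4: counting.** There are $O(SAL)$ plans. Let $N_u^t$ be the current count of $u$, and let $m_u^t$ be the number of cells that play $u$ at time $t$. The plan uses counts of at least $N_u^t/2$, so
$$w_t\le2\sum_{u:\,m^t_u>0}\min\{1,m_u^t/N_u^t\}.$$
Once $N_u^t\ge1$, the summand is at most $\log_2(N_u^{t+1}/N_u^t)$. Telescoping gives
$$\sum_{t<T}w_t\le2SA(1+\log_2nT)\lesssim SAL.\tag{9}$$

**Step 5: variances.** Let $\varphi_t:\mathbf S\to[0,b]$ be determined at time $t$ and change at most $k$ times. We claim that, with probability $\ge1-e^{-L}$,
$$\sum_{t<T}\sigma_t^2(\varphi_t)\lesssim b\sum_{t<T}\big(\varphi_t(\mathbf s^t)-P_t\varphi_t\big)^++b^2(k+L).\tag{10}$$
To see this, write $\sigma_t^2(\varphi_t)$ as
$$\big[P_t\varphi_t^2-\varphi_t^2(\mathbf s^{t+1})\big]+\big[\varphi_t^2(\mathbf s^{t+1})-\varphi_t^2(\mathbf s^t)\big]+\big[\varphi_t^2(\mathbf s^t)-(P_t\varphi_t)^2\big].$$
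The first bracket is a martingale difference with conditional variance at most $4b^2\sigma_t^2(\varphi_t)$. By Freedman's inequality with $\lambda=1/(8b^2)$, it sums to at most $\frac12\sum_t\sigma_t^2(\varphi_t)+8b^2L$. The second sums to at most $b^2(k+1)$. The third is at most $2b(\varphi_t(\mathbf s^t)-P_t\varphi_t)^+$. Rearranging proves (10).

Let $E=\sum_{t<T}e_t$. Apply (10) to $H-h$ and to $f_t$, and use (7):
$$\Sigma_h:=\sum_t\sigma_t^2(h)\lesssim HT+H^2L,\qquad\Sigma_f:=\sum_t\sigma_t^2(f_t)\lesssim BE+B^2SAL.$$
Summing (8) with Cauchy–Schwarz and (9) yields
$$\begin{aligned}E&\lesssim L\sqrt{SAd\,(T+\Sigma_h)}+LS\sqrt{A\Sigma_f}+BS^2AdL^2\\&\lesssim L\sqrt{HSAdT}+\sqrt{BS^2AL^2\,E}+BS^2AdL^2.\end{aligned}$$
Solving for $E$ gives $E\lesssim L\sqrt{HSAdT}+BS^2AdL^2$.

**Step 6: conclusion.** By (6), $g-r^t$ is at most
$$e_t+[v_t(\mathbf s^{t+1})-v_t(\mathbf s^t)]+[P_tf_t-f_t(\mathbf s^{t+1})]+[P_th-h(\mathbf s^{t+1})]+[P_tR_t-r^t].$$
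Over any initial segment, the first bracket sums to $O(BSAL)$. Apply Freedman's inequality to the other three. With $\lambda=1/(2B)$, the second sums to $O(E+BSAL)$. With $\lambda=\min\{1/H,\sqrt{L/(HT)}\}$, the last two sum to $O(\sqrt{HTL}+HL)$.

The choice of $B$ gives $BS^2AdL^2\le L\sqrt{SAdT}+S^2AdL^2$, which proves the bound. The total failure probability is at most $\delta/16+\delta/8+5e^{-L}\le\delta$. ∎

### B.4 Proof of Theorem 2

Let $g_{\mathbf E}$ be the optimal gain of $CM_{\mathbf E}$. The benchmark is at most $Tg_{\mathbf E^\star}+H$. Each step of Phases I and II loses at most one, so these phases cost $\tilde O(oh)$ by Lemma 1.

In Phase III, the set $\mathbf E\supseteq\mathbf E^\star$ is fixed at the start of each epoch, and $g_{\mathbf E}\ge g_{\mathbf E^\star}$. The true rewards are at least those of $CM_{\mathbf E}$. Each epoch uses fresh data, so Lemma 2 applies conditionally on the past. It holds in all epochs with probability $\ge1-\delta/2$. The epochs begun before time $T$ have lengths $2^k\le2T$, and summing their bounds proves the theorem. ∎

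## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Put $m=\lfloor S/4\rfloor$ and $\ell=\min\{n-1,m\}$. First suppose that $\ell\ge\ell_0$, a large absolute constant. Set
$$\alpha=1/H,\quad\beta=132\alpha,\quad\eta=1/20000,\quad\zeta=2^{-12},$$
$$\mu=\alpha T/m,\qquad N=\lceil\mu/(\zeta A)\rceil,\qquad\Delta=\sqrt{\ell/(49152N)}.$$
For large $c_0$ and $T$, we have $A\ge2^{18}$, $\beta\le1/2$, $\Delta\le1/2$, and $\mu\ge A$.

**Step 1: dynamics.** Cell 1 is the *dealer*. Its states are *contexts* $x\in[m]$ and *outcomes* $(k,y)\in[\ell]\times\{\pm1\}$, and it starts at an outcome. At each step it stays put with probability $1-\alpha$. Otherwise it moves as follows.

- From an outcome, it moves to a uniformly random context.
- From context $x$ under action $a$, it *draws* outcome $(k,y)$ with probability $(1+\Delta y\theta^{x,a}_k)/(2\ell)$, where $\theta^{x,a}\in\{\pm1\}^\ell$ is unknown.

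Another $\ell$ cells are *registers*, with joint state $b\in\{\pm1\}^\ell$. One action, *flip*, changes a register's sign with probability $\beta$, and the other actions keep it. All remaining cells have one common state. This uses at most $m+2\ell+3\le S$ states.

**Step 2: reward and prior.** Let $\mathbf Z$ be a list of $M=\lceil e^{\ell/4096}\rceil$ independent uniform words in $\{\pm1\}^\ell$. It is revealed to the agent. With Hamming distance, define
$$\psi(b)=\big(1-64\,\mathrm{dist}(b,\mathbf Z)/\ell\big)^+.$$
The reward at a context is $1/2$. At outcome $(k,y)$ it is $1/2+\eta yb_k\psi(b)$, unless some register plays flip. In that case the reward is zero, and we call the action *penalised*.

Call $\theta$ *far* if $\langle\omega,\theta\rangle\le\ell/32$ for all $\omega\in\mathbf Z$. For any $\mathbf Z$, Hoeffding's inequality shows that a uniform word fails to be far with probability at most $Me^{-\ell/2048}\le2e^{-\ell/4096}$. Let $\nu$ be the uniform law on far words.

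Given $\mathbf Z$, make the following choices independently. Each context $x$ gets a uniformly random *good* action $a_x$, whose word $\theta^{x,a_x}$ is a uniform entry of $\mathbf Z$. Every other word is drawn from $\nu$.

**Step 3: shaping.** Let $\Psi=(\eta/\alpha)yb_k\psi(b)$ at outcome $(k,y)$, and $\Psi=0$ at contexts. Define the excess reward
$$\xi(\mathbf z)=P_{\mathbf z}(R_{\mathbf z}+\Psi)-\Psi(\mathbf s)-\tfrac12.$$
Let $b'$ be the next state of the registers.

- At an outcome with an unpenalised action, $\xi=0$.
- With a penalised action, $\mathbb E|b'_k\psi(b')-b_k\psi(b)|\le2\beta+64\beta$. So $\xi\le-\frac12+\eta+66\eta\beta/\alpha<0$.
- At context $x$ with action $a$, $\xi=\eta\Delta\,\mathbb E[\psi(b')\langle b',\theta^{x,a}\rangle/\ell]$.

If $\psi(b')>0$ and $\theta$ is far, then $\langle b',\theta\rangle\le\ell/32+2\ell/64=\ell/16$. Thus $\xi\le\eta\Delta/16$ unless a good action is played at its context, in which case $\xi\le\eta\Delta$. Let $G$ be the expected number of such good plays, averaged over the prior. Telescoping $\Psi$ gives
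$$\mathbb E\sum_{t<T}r^t\le T/2+\eta\Delta(T/16+G)+2\eta H.\tag{11}$$

**Step 4: span and gain.** The model communicates using only unpenalised actions, because the registers can be set while the dealer stays at a context. The corresponding diameter is at most some $D'$ that depends only on $n$, $S$, and $H$. Let $(g,h)$ solve (1). Then $(g-\frac12,h-\Psi)$ solves the optimality equation for the reward $\xi$.

We have $\xi\le\eta\Delta$ always, and $\xi\ge-\eta\Delta$ for unpenalised actions. Under such an action, $h-\Psi$ therefore rises by at most $2\eta\Delta$ in expectation. Hence $\mathrm{sp}(h)\le2\eta H+2\eta\Delta D'$. This is at most $H$ for large $T$, since $\Delta\to0$.

Consider the policy that never flips at outcomes. At context $x$ it plays $a_x$ and flips each register that differs from $\omega=\theta^{x,a_x}$. We have
$$\psi(b)\langle b,\omega\rangle/\ell\ge1-66\,\mathrm{dist}(b,\omega)/\ell.$$
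After $j$ steps at the context, each register is wrong with probability at most $(1-\beta)^j$. One stay at a context therefore has expected total excess at least
$$\eta\Delta\sum_{j\ge1}(1-\alpha)^{j-1}\big(1-66(1-\beta)^j\big)\ge\eta\Delta\Big(\frac1\alpha-\frac{66}\beta\Big)=\frac{\eta\Delta}{2\alpha}.$$
A context–outcome cycle has mean length $2/\alpha$. So $g\ge\frac12+\eta\Delta/4$.

**Step 5: a codeword looks like a far word.** Let $\Gamma_\theta$ be the law of $N$ draws under the word $\theta$, and let $\bar\Gamma$ be its average over uniform $\theta$. For one draw, the $\chi^2$ divergence between any two words is at most $4\Delta^2/(1-\Delta^2)\le6\Delta^2$. Independence of the codewords, followed by convexity of $t\mapsto1/t$, gives
$$\mathbb E_{\mathbf Z}\,\chi^2\Big(\frac1M\sum_{\omega\in\mathbf Z}\Gamma_\omega\,\Big\|\,\bar\Gamma\Big)\le\frac1M\mathbb E_\theta\sum\frac{\Gamma_\theta^2}{\bar\Gamma}\le\frac1M\mathbb E_{\theta,\theta'}\sum\frac{\Gamma_\theta^2}{\Gamma_{\theta'}}\le\frac{e^{6N\Delta^2}}M\le e^{-\ell/8192}.$$
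Here the unmarked sums range over sequences of $N$ outcomes.

Compare the joint law of $\mathbf Z$ and $N$ draws when the word is a uniform entry of $\mathbf Z$ and when it is drawn from $\nu$. Passing through $\bar\Gamma$, their total variation distance is at most $e^{-\ell/16384}+2e^{-\ell/4096}$. This is at most $\zeta$ for $\ell_0$ large.

**Step 6: good actions are rarely played.** Fix $x$. Let $Y$ count the draws from $x$ before time $T$, and let $Y^*$ count those made with $a_x$. Each step enters $x$ with conditional probability at most $\alpha/m$. So $Y$ is stochastically dominated by a binomial variable of mean $\mu$, which gives $\mathbb EY\le\mu$ and $\mathbb EY^2\le2\mu^2$.

Consider the modified prior in which $\theta^{x,a_x}$ is also drawn from $\nu$. There $a_x$ is independent of the trajectory. Hence $\mathbb EY^*\le\mu/A$, and $\mathbb P[Y^*>N]\le\zeta$ by Markov's inequality.

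Generate the draws for $(x,a_x)$ from an i.i.d. list. The event $\{Y^*>N\}$ is determined by the first $N$ entries of this list, by $\mathbf Z$, and by the remaining randomness. Given $\mathbf Z$, that remaining randomness is independent of the list and has the same law under both priors. By Step 5, $\mathbb P[Y^*>N]\le2\zeta$ under the true prior. Cauchy–Schwarz gives
$$\mathbb EY^*\le N+\sqrt{2\mu^2\cdot2\zeta}\le\mu\Big(\frac2{\zeta A}+2\sqrt\zeta\Big)\le\frac\mu{16}.$$

Each good play yields a draw with probability $\alpha$. Summing over $x$ gives $\alpha G\le m\mu/16$, that is, $G\le T/16$. By (11) and Step 4, the expected regret under the prior is at least $\eta\Delta T/8-2H$. Since $\Delta T\gtrsim\sqrt{HmA\ell T}$, some instance has the claimed regret for large $T$.

**Step 7: few cells.** Take $c_0\ge4\ell_0$. If $\ell<\ell_0$, then $n\le\ell_0$, so it suffices to prove regret $\Omega(\sqrt{HSAT})$. Use the same construction without registers, with $\ell=1$ and $b\equiv\psi\equiv1$. Give good actions $\theta=1$ and the others $\theta=0$, and set $\Delta=\zeta/\sqrt N$. Pinsker's inequality bounds the distance in Step 5 by $\sqrt{N\Delta^2/2}\le\zeta$. The other steps are unchanged. ∎

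### C.2 Proof of Theorem 4

Let $Y_t$ count the treatments given to safe cells before time $t$. There are $\Omega(\log n)$ powers of two $N$ in $[1/\varepsilon,\,n/(18\varepsilon)]$. For each, let $\mathcal E_N$ be the event that more than $8\varepsilon N$ safe non-pilot cells are treated at some time with $Y_t\le N$.

When $p=1/(4N)$, such a step has risk at least $1-e^{-2\varepsilon}>\varepsilon$. So $\mathbb P_p[\mathcal E_N]\le1/4$. A history with at most $N$ treatments, none of them harmful, is at least $(1-p)^N\ge3/4$ times as likely under $p$ as under $0$. Hence $\mathbb P_0[\mathcal E_N]\le1/3$. By Markov's inequality, with $\mathbb P_0$-probability at least $1/3$, at least half of the events $\mathcal E_N$ fail.

At $p=0$ the benchmark earns one per step, so no step has negative regret. If $\mathcal E_N$ fails, every step with $Y_t\le N$ treats at most $8\varepsilon N+1\le9\varepsilon N\le n/2$ safe cells and loses at least $1/2$. There are then two cases.

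- If $Y_t\le N$ for all $t<T$, the regret is at least $T/2$.
- Otherwise, at least $1/(18\varepsilon)-1\ge1/(36\varepsilon)$ steps have $Y_t\in(N/2,N]$.

These intervals are disjoint for different $N$, which proves the bound. A $0$-cautious algorithm is $\varepsilon$-cautious for every $\varepsilon>0$, which gives the last claim. ∎
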